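\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}

\title[Sharp spillover asymptotics]{Sharp Spillover Asymptotics for Spectral HUM Controls of Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35L05, 65M70, 93B05}
\keywords{semilinear wave control, Hilbert Uniqueness Method, spectral Galerkin method, spillover, lower bounds}

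\begin{document}

\begin{abstract}
We study the terminal error left when an exact control of a spectral Galerkin system with frequency cutoff \(K\) is applied to the full wave equation on a cube. We assume observability, a Lipschitz control region, and regular endpoint states. The equation is linear or, in dimension at most four, has a \(C^2\) nonlinearity that vanishes at zero and has bounded derivatives. For controls of Hilbert Uniqueness Method (HUM) type satisfying uniform bounds, the error is \(O(K^{-3/2})\). Under a non-refocusing condition on the final time, we compute its leading term from the initial and final traces of the adjoint state on the boundary of the control region. For bounded nonlinearities, source-frozen controls have error of exact order \(K^{-3/2}\) for an open dense set of initial states, provided that the time is not an integer in dimension one. We prove the same for the \(\tanh\) benchmark of Nguyen, Tran, and Tu. In these cases, no full-PDE certificate centered at these controls can have radius \(o(K^{-3/2})\). For the linear equation with the physical control cost and a non-refocusing time, every nontrivial analytic steering problem has error of exact order \(K^{-n-1/2}\) for a finite integer \(n\).
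\end{abstract}

\maketitle

\section{Introduction}

The Hilbert Uniqueness Method (HUM) represents the interior control of minimum norm for a wave equation as the restriction of an adjoint wave to the control region \cite{Lions}. It requires an observability inequality, which holds under the Geometric Control Condition \cite{BLR}. Combined with fixed-point or Newton iterations, it also produces controls for semilinear equations; see, for instance, \cite{Zuazua93,MT}.

Approximating these controls is delicate, because mesh-based schemes may lose uniform observability \cite{Zuazua05}. A Galerkin method built on eigenfunctions does not have this defect. However, a localized control also excites the discarded modes, an effect known as spillover \cite{Balas}. An exact control of the Galerkin system therefore misses the target of the PDE.

The closest analysis of this error is due to Lebeau and Nodet \cite{LN}. For the linear equation, they prove convergence of the spectral method. They obtain rapid convergence when the control is multiplied by smooth cutoffs, using the regularity theorem of Dehman and Lebeau \cite{DL}. For the usual cutoff \(\mathbf1_{(0,T)\times\omega}\), their experiments show much poorer accuracy. Smooth cutoffs also underlie the regularity results of \cite{EZ} and the finite element rates of \cite{BFMO}. More recently, Hien \cite{Hien} derives residual-based upper bounds for linear HUM reconstruction, and Abdelli and Castro \cite{AC} observe algebraic convergence of a spectral method for a related optimal control problem. We are not aware of a sharp rate or a lower bound for the terminal error with the usual cutoff, even in the linear case.

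In \cite{NTT}, Nguyen, Tran, and Tu compute controls of semilinear Galerkin systems by source freezing and by Newton--HUM correction, and they certify exact Galerkin controls near the computed ones. They leave the passage to the PDE open. When they test their controls in a larger system, errors of order \(10^{-9}\) become errors between \(2\times10^{-3}\) and \(2\times10^{-2}\). The observed convergence exponents range from \(0.42\) to \(2.60\), and no asymptotic rate is identified \cite[Section~8.3]{NTT}.

The present paper identifies the rate and its constant. Let \(E_K\) be the terminal energy error in the PDE for a control computed from the frequencies at most \(K\), and let \(\varphi_K\) be the adjoint state that generates this control. Under Assumption~\ref{ass} and the uniform bounds \eqref{eq:family}, we prove that \(E_K=O(K^{-3/2})\). If almost no ray normal to the boundary of the control region lies on that boundary again at time \(T\), then
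\begin{equation}\label{eq:intro}
 E_K^2=\frac{\kappa}{3\pi K^3}\int_{\partial\omega\cap\Omega}
 \left(|\varphi_K(0)|^2+|\varphi_K(T)|^2\right)\mathrm d\sigma+o(K^{-3}).
\end{equation}
Here, \(\kappa=1\) for the physical control cost, and \(\kappa=\frac13+\frac1{\pi^2}\) for the modal cost used in \cite{NTT}. The uniform bounds hold for all source-frozen fixed points when the nonlinearity is bounded. They also hold for Newton--HUM limits under convergence hypotheses that are uniform in \(K\).

We then show that the leading term is present. For bounded nonlinearities of any size, source freezing has error of exact order \(K^{-3/2}\) for an open dense set of initial states. This holds for every observable time, except integer times in dimension one. We also verify it for the \(\tanh\) benchmark certified in \cite{NTT}. In these cases, every exact control of the PDE lies at distance at least \(cK^{-3/2}\) from the Galerkin control, whatever validation method is used.

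Special data can make the integral in \eqref{eq:intro} vanish. For the linear equation with the physical cost, and under the same condition on rays, we prove that analytic data never restore spectral accuracy. Unless the control is zero, the HUM adjoint state has finite Sobolev regularity, and the error has exact order \(K^{-n-1/2}\) for an integer \(n\ge1\).

Our proofs use the commutator of the Gramian with the wave group. Related commutator and time-translation arguments give regularity for smooth cutoffs in \cite{DL,EZ}. Here, the boundary terms removed by those cutoffs carry the leading error. The relation between Fourier tails and squared jumps is known for functions of bounded variation \cite{Hernandez,BG}. We need a version that can be composed with \(\mathbf1_\omega\) and with sharp spectral projections, and we prove it by a two-scale argument. We separate the contributions of the two endpoint times as in the theory of defect measures \cite{Gerard}.

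Section~\ref{sec:model} introduces the control families. Section~\ref{sec:profiles} describes their high frequencies, and Section~\ref{sec:main} proves \eqref{eq:intro}. Sections~\ref{sec:lower} and~\ref{sec:analytic} contain the lower bounds, and Section~\ref{sec:end} compares them with the computations of \cite{NTT}.

\section{Controlled wave equation and Galerkin HUM families}\label{sec:model}

Let \(\Omega=(0,1)^N\), \(T>0\), and \(\Box=\partial_{tt}-\Delta\). We consider
\begin{equation}\label{eq:pde}
 \Box u+g(u)+f=0\quad\text{in }(0,T)\times\Omega,
 \qquad u=0\quad\text{on }(0,T)\times\partial\Omega,
\end{equation}
where \(f\) vanishes outside an open set \(\omega\subset\Omega\). The state \(\Phi=(u,\partial_tu)\) starts from \(\Phi_0\), and its target is \(\Phi_T\).

We set \(\Lambda=(-\Delta_D)^{1/2}\). For \(s\in\R\), let \(X^s\) be the associated Sobolev scale, with norm \(|v|_s=\norm{\Lambda^sv}_{L^2}\), and let \(\E^s=X^{s+1}\times X^s\) have norm \(\norm\cdot_s\). Thus, \(\E=\E^0\) is the energy space. A norm without a subscript is that of \(L^2\) or \(\E\), or the corresponding operator norm. We abbreviate \(C([0,T];X)\) by \(CX\), and similarly for other spaces in time. Constants do not depend on \(K\).

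Let \(A(u,z)=(-z,-\Delta u)\) and \(S(t)=e^{-tA}\). We define
\[
 \K_tw=\int_0^tS(t-s)(0,w(s))\dd s,\qquad \K=\K_T,\qquad d=S(T)\Phi_0-\Phi_T .
\]
For \(q\in\E\), the free wave \(\psi_q=\K^*q\) is the second component of \(S(t-T)q\), and \(\partial_t\psi_q=\psi_{-Aq}\). We write \(\chi=\mathbf1_\omega\). On the torus \(\T=(\R/2\Z)^N\), we extend \(\chi\) evenly, and states and sources oddly, in each variable.

\begin{assumption}\label{ass}
The following conditions hold throughout the paper.
\begin{enumerate}
\item We have \(\omega=\widetilde\omega\cap\Omega\), where \(\widetilde\omega\subset\T\) is open, is invariant under the coordinate reflections, and has a nonempty Lipschitz boundary \(\Sigma\).
\item The observability inequality \(\norm q^2\le C_{\rm obs}\norm{\chi\psi_q}_{L^2L^2}^2\) holds on \(\E\).
\item We have \(g\in C^2(\R)\), \(g(0)=0\), and \(g',g''\in L^\infty(\R)\). If \(g\ne0\), then \(N\le4\).
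\item We have \(\Phi_0,\Phi_T\in\E^2\).
\end{enumerate}
\end{assumption}

Let \(\sigma\) and \(\nu\) be the surface measure and inner unit normal of \(\Sigma\). For \(N=1\), \(\sigma\) is counting measure. The interface \(\Gamma=\Sigma\cap\Omega\) is nonempty, since \(\widetilde\omega\) is neither empty nor dense. We call \(T\) \emph{non-refocusing} if
\begin{equation}\label{eq:nonref}
 y\pm T\nu(y)\notin\Sigma\qquad\text{for \(\sigma\)-almost every }y\in\Sigma .
\end{equation}
For a boundary collar of width \(\delta<1/2\), this means that \(T\notin\Z+\{0,\pm2\delta\}\). If \(\Sigma\) is piecewise \(C^2\), almost every \(T\) is non-refocusing, because \((y,t)\mapsto y+t\nu(y)\) is a local diffeomorphism outside a null set.

We have \(\norm{\K_tw}_s\le\norm w_{L^1X^s}\). Integrating by parts in time, we also obtain
\begin{equation}\label{eq:ibp}
 A\K w=\D w-\K\partial_tw,\qquad \D w:=(0,w(T))-S(T)(0,w(0)),
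\end{equation}
and likewise \(\norm{\K_tw}_1\le C\norm w_{C^1L^2}\). The chain rule and the embedding \(H^1\subset L^4\) give
\begin{equation}\label{eq:g}
\begin{gathered}
 |g(u)|_1\le C|u|_1,\qquad |g(u)|_2\le C(|u|_2+|u|_2^2),\\
 |g'(u)v|_1+|g(u+v)-g(u)|_1\le C(1+|u|_2)|v|_1 .
\end{gathered}
\end{equation}

Let \(\Pi_K=\mathbf1_{\{\Lambda\le K\}}\), \(Q_K=I-\Pi_K\), and \(V_K=\Pi_KL^2(\Omega)\). For \(N=1\), the first \(P\) modes correspond to \(K=\pi P\). The PDE and Galerkin trajectories satisfy
\begin{equation}\label{eq:duhamel}
\begin{aligned}
 \Phi(t)&=S(t)\Phi_0-\K_t(g(u)+f),\\
 \Phi_K(t)&=\Pi_K\left[S(t)\Phi_0-\K_t(g(u_K)+f)\right].
\end{aligned}
\end{equation}
By Gr\"onwall's inequality, both are uniformly Lipschitz functions of \(f\), from \(L^2L^2\) into \(C\E\), and
\begin{equation}\label{eq:state}
 \norm{\Phi}_{C\E^1}+\norm{\Phi_K}_{C\E^1}\le C\left(\norm{\Phi_0}_1+\norm f_{C^1L^2}\right).
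\end{equation}

\paragraph{\bf Control costs.}
As in \cite{NTT}, a Galerkin control has the form \(f=\chi c\) with \(c\in L^2(0,T;V_K)\). Its \emph{physical cost} is \(\norm{\chi c}^2_{L^2L^2}\), and its \emph{modal cost} is \(\norm c^2_{L^2L^2}\). In the corresponding inner products, the adjoint of \(c\mapsto\Pi_K\K(\chi c)\) sends \(q\in\Pi_K\E\) to \(\psi_q\) and to \(\Pi_K\chi\psi_q\), respectively. Hence, a minimum-cost control for a frozen source has the form \(f=B_K\psi_q\), where
\begin{equation}\label{eq:costs}
 (B_K,\kappa)=
 \begin{cases}
 (\chi,\,1)&\text{for the physical cost},\\
 \left(\chi\Pi_K\chi,\,\tfrac13+\tfrac1{\pi^2}\right)&\text{for the modal cost}.
 \end{cases}
\end{equation}
We define the Gramians \(W=\K\chi\K^*\) and \(\widetilde W_K=\K B_K\K^*\) on \(\E\), and \(W_K=\Pi_K\widetilde W_K\) on \(\Pi_K\E\).

\begin{lemma}\label{lem:gram}
The operators \(W\) and \(W_K\) are uniformly coercive. Let \(\mathsf G\) be any of \(W^{\pm1}\), \(W_K^{\pm1}\), and \(\widetilde W_K\). Then \(\mathsf G\) is uniformly bounded in the norms of \(\E\) and \(\E^1\). If \(\theta\) is smooth, even, and constant outside a compact set, then
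\begin{equation}\label{eq:comm}
 \norm{[\theta(\Lambda/K),\mathsf G]}\le C_\theta K^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
For \(W\) and for the physical cost, coercivity is the observability inequality. For the modal cost and \(q\in\Pi_K\E\), we use
\[
 C_{\rm obs}^{-1}\norm q^2\le\ip{\Pi_K\chi\psi_q}{\psi_q}_{L^2L^2}
 \le\ip{W_Kq}{q}^{1/2}\sqrt T\,\norm q .
\]
Each Gramian has the form \(\int_0^TS(t)\mathsf bS(-t)\dd t\) with \(\norm{\mathsf b}\le1\). Conjugation by \(S(r)\) shifts the interval of integration, so \(\norm{[S(r),\mathsf G]}\le C|r|\). The identity \([S(r),\mathsf G^{-1}]=-\mathsf G^{-1}[S(r),\mathsf G]\mathsf G^{-1}\) extends this bound to the inverses. It follows that \(\norm{(S(r)-I)\mathsf Gq}\le C|r|\norm q_1\), which proves boundedness on \(\E^1=D(A)\). By Fourier inversion, \(\theta(\Lambda/K)\) is a constant plus \(\int\rho(r)S(r/K)\dd r\) for a Schwartz function \(\rho\). This gives \eqref{eq:comm}.
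\end{proof}

We set \([\varphi]=\norm\varphi_{CX^1}+\norm{\partial_t\varphi}_{CL^2}\).

\begin{lemma}\label{lem:adjoint}
Let \(\varphi\in C^2V_K\), \(h\in CX^1\), and \(\xi=\Pi_K\K(h+B_K\varphi)\). We write \(\varphi=\psi_q+\zeta\), where \(q\in\Pi_K\E\) and \(\zeta(T)=\partial_t\zeta(T)=0\). Then
\[
 \norm q_1+[\varphi]\le C\left(\norm\xi_1+\norm h_{CX^1}+\norm{\Box\varphi}_{CL^2}\right).
\]
\end{lemma}

\begin{proof}
The energy estimate gives \([\zeta]\le C\norm{\Box\varphi}_{CL^2}\). Since \(W_Kq=\xi-\Pi_K\K h-\Pi_K\K B_K\zeta\), we obtain the bound for \(q\) from \eqref{eq:ibp} and Lemma~\ref{lem:gram}. Finally, \([\psi_q]\le2\norm q_1\).
\end{proof}

\paragraph{\bf HUM families.}
We fix one cost and let \(K\) range over an unbounded set. A \emph{HUM family} consists of controls \(f_K=B_K\varphi_K\), with \(\varphi_K\in C^2V_K\), such that \(\Phi_K(T)=\Pi_K\Phi_T\) and
\begin{equation}\label{eq:family}
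 \sup_K\left(\norm{\varphi_K}_{CL^2}+\norm{\Box\varphi_K}_{CX^1}\right)<\infty .
\end{equation}
Its \emph{spillover error} is \(E_K=\norm{\Phi(T)-\Phi_T}\), where \(\Phi\) is the PDE trajectory driven by \(f_K\). We now relate this definition to the two deterministic methods of \cite{NTT}.

The source-frozen map sends a displacement \(v\) to the minimum-cost Galerkin steering trajectory with source \(g(v)\). Its fixed points therefore correspond to the solutions of
\begin{equation}\label{eq:fixed}
 W_Kq_K=\Pi_K\left(d-\K g(u_K)\right),
\end{equation}
where \(u_K\) is the nonlinear Galerkin displacement driven by \(f_K=B_K\psi_{q_K}\). We call these \(f_K\) \emph{source-frozen controls}.

\begin{proposition}\label{prop:frozen}
If \(g\) is bounded, source-frozen controls exist for every \(K\), and every choice of them is a HUM family.
\end{proposition}

\begin{proof}
The right-hand side of \eqref{eq:fixed} is continuous in \(q_K\) and uniformly bounded. Brouwer's theorem gives a solution, and Lemma~\ref{lem:gram} bounds all solutions in \(\E\). Since \(\Box\psi_{q_K}=0\), we obtain \eqref{eq:family}.
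\end{proof}

For the Newton--HUM method, let \(\xi_n=\Phi_K(T)-\Pi_K\Phi_T\) be the endpoint defect of the control \(\chi c_n\). Let \(R_n\) be the right inverse of minimum modal cost of the endpoint derivative at \(c_n\). The damped iteration is \(c_{n+1}=c_n-\varsigma_nR_n\xi_n\).

\begin{proposition}\label{prop:newton}
Let \(c_0=\Pi_K\chi\psi_p\) with \(p\in\Pi_K\E\). We suppose that
\[
 \norm p_1\le M,\qquad \norm{R_n}\le M,\qquad \sum_n\norm{\xi_n}\le M,\qquad M^{-1}\le\varsigma_n\le1,
\]
with \(M\) independent of \(K\) and \(n\). Then the controls \(f_K=\lim_n\chi c_n\) form a HUM family for the modal cost.
\end{proposition}

\begin{proof}
Let \(u_n\) be the displacement of the \(n\)th iterate, and set \(\varepsilon_n=\norm{\xi_n}\) and \(b_n=1+\norm{u_n}_{CX^2}\). By the Gramian formula for \(R_n\) \cite[Proposition~2.4]{NTT}, we have \(-R_n\xi_n=\Pi_K\chi\phi_n\), where
\[
 \Box\phi_n+\Pi_K(g'(u_n)\phi_n)=0,\qquad
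 \norm{(\phi_n,\partial_t\phi_n)(T)}_{-1}\le M^2\varepsilon_n .
\]
Let \(z_n\) be the linearized displacement driven by \(B_K\phi_n\). Gr\"onwall's inequality gives
\[
 \norm{\phi_n}_{CL^2}+\norm{z_n}_{CX^1}+\norm{u_{n+1}-u_n}_{CX^1}\le C\varepsilon_n .
\]
The right-inverse identity and \eqref{eq:duhamel} give
\begin{align*}
 \xi_n&=\Pi_K\K\left(g'(u_n)z_n+B_K\phi_n\right),\\
 \xi_{n+1}&=(1-\varsigma_n)\xi_n-\Pi_K\K\left(g(u_{n+1})-g(u_n)-\varsigma_ng'(u_n)z_n\right).
\end{align*}
Using Lemma~\ref{lem:adjoint} and \eqref{eq:g}, we obtain
\[
 [\phi_n]\le C(\norm{\xi_n}_1+b_n\varepsilon_n),\qquad
 \norm{\xi_{n+1}}_1\le(1-M^{-1})\norm{\xi_n}_1+Cb_n\varepsilon_n .
\]
By \eqref{eq:state}, \(b_0\) and \(\norm{\xi_0}_1\) are bounded. Summing these inequalities and using \eqref{eq:state} again, we find
\[
 b_{n+1}\le C\Bigl(1+\sum_{j\le n}[\phi_j]\Bigr)\le C\Bigl(1+\sum_{j\le n}b_j\varepsilon_j\Bigr).
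\]
The discrete Gr\"onwall inequality bounds \(b_n\), and hence \(\sum_n[\phi_n]\). Since \(\norm{\Box\phi_n}_{CX^1}\le Cb_n[\phi_n]\), the series \(\varphi_K=\psi_p+\sum_n\varsigma_n\phi_n\) converges in \(C^2V_K\) and satisfies \eqref{eq:family}. Its control is exact because \(\xi_n\to0\).
\end{proof}

The initial control may be zero or the linear HUM control. The other hypotheses hold when the convergence theorem \cite[Theorem~3.3]{NTT} applies to the HUM right inverses with constants \(\gamma\) and \(q_{\rm N}<1\) independent of \(K\).

\section{Boundary-layer profiles of a localized control}\label{sec:profiles}

In this section, functions are complex valued and defined on \(\T\), with \(D=-i\nabla\), \(\Lambda=|D|\), and \(\tau_hv=v(\cdot-h)\). We divide the measures on \(\T\) and \(\Sigma\) by \(2^N\). For odd functions, the norms then agree with those on \(\Omega\) and \(\Gamma\). Limits may be taken along any sequence \(K\to\infty\).

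Outside a closed null set, we split \(\Sigma\) into finitely many disjoint relatively open pieces \(\Sigma_j\), each contained in a chart. After a rotation, \(\widetilde\omega\) is given in this chart by \(x_N>\varrho(x')\), with \(\varrho\) Lipschitz. We set \(\ell=(1+|\nabla\varrho|^2)^{1/2}\). A \emph{test profile} is a bounded measurable function \(G\) with compact support in \(\bigcup_j\Sigma_j\times\R\). For large \(K\), we define, in each chart,
\[
 (L_KG)\left(x',\varrho(x')+\ell(x')s/K\right)=K^{1/2}G(y,s),\qquad y=(x',\varrho(x'))\in\Sigma_j,
\]
and we set \(L_KG=0\) elsewhere. A change of variables shows that \(L_K\) preserves \(L^2\) inner products.

For \(v_K\in L^2(\T)\) and \(F\in L^2(\Sigma\times\R)\), we write \(v_K\leadsto F\), and call \(F\) the \emph{profile} of \(v_K\), if
\[
 \norm{v_K}\to\norm F,\qquad \ip{v_K}{L_KG}\to\ip FG\quad\text{for every test profile }G.
\]
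In this case, \(\norm{v_K-L_KG}\to\norm{F-G}\). Conversely, \(v_K\leadsto F\) if \(\norm{F-G}+\limsup\norm{v_K-L_KG}\) can be made arbitrarily small. Since test profiles are dense, the relation is linear and stable under approximation. Moreover, \(v_K\) tends to zero in \(L^2\) outside every neighborhood of \(\Sigma\), and inner products converge to those of the profiles. By the last property and dominated convergence, we may integrate the relation with respect to a parameter when the norms have an integrable majorant.

Let \(H=\mathbf1_{\{s>0\}}\), and let \(\widehat F(y,\xi)=\int F(y,s)e^{-i\xi s}\dd s\).

\begin{lemma}\label{lem:calculus}
We suppose that \(v_K\leadsto F\).
\begin{enumerate}
\item We have \(\chi v_K\leadsto H(s)F\), and \(bv_K\leadsto b(y)F\) for \(b\in C(\T)\).
\item Let \(m\) be a bounded Borel function on \(\R^N\) that is continuous away from the origin and finitely many spheres centered there. Then \(m(D/K)v_K\) has the profile with Fourier transform \(m(\xi\nu(y))\widehat F(y,\xi)\).
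\item If \(T\) is non-refocusing and \(w_K\) has a profile, then \(\ip{e^{\pm iT\Lambda}v_K}{w_K}\to0\).
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion is immediate for \(v_K=L_KG\), and it follows in general by approximation.

For the second, we first show that
\begin{equation}\label{eq:shift}
 \tau_{z/K}v_K\leadsto F(y,s-z\cdot\nu(y)),\qquad z\in\R^N.
\end{equation}
By density, we may take \(v_K=L_KG\) in one chart, where \(G(y,s)=G_0(x',\ell s)\) and \(G_0\) is continuous with compact support. Then \(\tau_{z/K}v_K=L_KG_K\), where
\[
 G_K(y,s)=G_0\left(x'-z'/K,\ \ell s-z_N+K[\varrho(x')-\varrho(x'-z'/K)]\right).
\]
These functions are uniformly bounded and supported in a fixed compact set. Since \(\ell\nu=(-\nabla\varrho,1)\), Rademacher's theorem shows that they converge almost everywhere to \(G(y,s-z\cdot\nu)\). This proves \eqref{eq:shift}. Integrating in \(z\), we obtain the second assertion for \(m\in C_c^\infty\).

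Let \(\mu_K\) be the spectral measure of \(D/K\) associated with \(v_K\). Let \(\mu\) be the image of \((2\pi)^{-1}|\widehat F|^2\dd\sigma\dd\xi\) under \((y,\xi)\mapsto\xi\nu(y)\). By \eqref{eq:shift}, the characteristic functions of \(\mu_K\) converge to that of \(\mu\), so \(\mu_K\to\mu\) narrowly. The measure \(\mu\) charges neither the origin nor any sphere centered there. Hence, for \(m_0\in C_c^\infty\),
\[
 \norm{(m-m_0)(D/K)v_K}^2\to\int|m-m_0|^2\dd\mu .
\]
We conclude by approximating \(m\) in \(L^2(\mu)\).

For the third assertion, we fix \(\eta\in\pi\Z^N\) and use
\[
 e^{-iT\Lambda}e^{i\eta\cdot x}e^{iT\Lambda}=e^{i\eta\cdot x}e^{-iT(|D+\eta|-|D|)}.
\]
The last factor differs from \(e^{-iT\eta\cdot D/|D|}\) by a compact operator, and \(v_K\rightharpoonup0\). The first two assertions therefore give
\[
 \int_\T e^{i\eta\cdot x}|e^{iT\Lambda}v_K|^2\dd x\to
 \frac1{2\pi}\iint e^{i\eta\cdot(y-T\operatorname{sgn}(\xi)\nu(y))}|\widehat F|^2\dd\sigma\dd\xi .
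\]
Thus, \(|e^{iT\Lambda}v_K|^2\dd x\) converges weakly to a measure that, by \eqref{eq:nonref}, does not charge \(\Sigma\). Its mass in a small closed neighborhood of \(\Sigma\) is small, while \(w_K\to0\) outside that neighborhood. The Cauchy--Schwarz inequality gives the claim. The argument for \(-T\) is the same.
\end{proof}

For \(r>0\), we define \(U_r\in L^2(\R)\) by \(\widehat U_r(\xi)=\mathbf1_{\{|\xi|>r\}}/(i\xi)\).

\begin{lemma}\label{lem:jump}
If \(a_K\rightharpoonup a\) in \(H^1(\T)\), then \(K^{1/2}Q_{rK}(\chi a_K)\leadsto a(y)U_r(s)\).
\end{lemma}

\begin{proof}
Mollifying \(\chi\) and integrating its gradient along segments, we obtain, for smooth \(b\),
\begin{equation}\label{eq:bv}
 \norm{b(\chi-\tau_h\chi)}^2\le|h|\int_0^1\!\!\int_\Sigma|b(y+th)|^2\dd\sigma\dd t .
\end{equation}
We have \((I-\tau_h)(\chi b)=b(\chi-\tau_h\chi)+(\tau_h\chi)(b-\tau_hb)\). Using the trace inequality \(\norm b^2_{L^2(\Sigma)}\le C\norm b\norm b_{H^1}\), we deduce that
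\begin{equation}\label{eq:modulus}
 \norm{(I-\tau_h)(\chi b)}^2\le C|h|\,\norm b\norm b_{H^1},\qquad b\in H^1(\T).
\end{equation}

For smooth \(b\), we claim that
\begin{equation}\label{eq:difference}
 K^{1/2}(I-\tau_{z/K})(\chi b)\leadsto b(y)\left[H(s)-H(s-z\cdot\nu(y))\right].
\end{equation}
Up to an error \(O(K^{-1/2})\), the left-hand side equals \(K^{1/2}b(\chi-\tau_{z/K}\chi)\). If \(b\) vanishes near \(\Sigma\setminus\bigcup_j\Sigma_j\), the computation used for \eqref{eq:shift} proves the claim. The traces of such functions are dense in \(L^2(\Sigma)\), so \eqref{eq:bv} extends it to all smooth \(b\).

Averaging \eqref{eq:difference} against a Gaussian in \(z\), we find that \(K^{1/2}(I-e^{\Delta/K^2})(\chi b)\) has the profile with Fourier transform \(b(y)(1-e^{-\xi^2})/(i\xi)\). We apply Lemma~\ref{lem:calculus} with \(m(\eta)=\mathbf1_{\{|\eta|>r\}}/(1-e^{-|\eta|^2})\) and obtain the result for \(a_K=b\).

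The same averaging in \eqref{eq:modulus} gives
\[
 K\norm{Q_{rK}(\chi(a_K-b))}^2\le C_r\norm{a_K-b}\norm{a_K-b}_{H^1}.
\]
Since \(a_K\) is bounded in \(H^1\) and converges in \(L^2\), we conclude by letting \(b\to a\) in \(H^1\).
\end{proof}

\section{The spillover theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
Let \(f_K=B_K\varphi_K\) be a HUM family, let \(\kappa\) be given by \eqref{eq:costs}, and set \(j_K(t)=\norm{\varphi_K(t)}_{L^2(\Gamma)}\). Then \(j_K\) is uniformly bounded and, as \(K\to\infty\),
\begin{equation}\label{eq:twosided}
 |j_K(T)-j_K(0)|-o(1)\le\Bigl(\frac{3\pi K^3}{\kappa}\Bigr)^{1/2}E_K\le j_K(T)+j_K(0)+o(1).
\end{equation}
If \(T\) is non-refocusing, then
\begin{equation}\label{eq:law}
 K^3E_K^2=\frac{\kappa}{3\pi}\left(j_K(0)^2+j_K(T)^2\right)+o(1).
\end{equation}
\end{theorem}

\begin{proof}
We first collect uniform bounds. By \eqref{eq:family} and the energy estimate, \(g(u_K)\) is bounded in \(CX^1\). The steering condition reads \(\Pi_Kd=\Pi_K\K(g(u_K)+f_K)\). We write \(\varphi_K=\psi_{q_K}+\zeta_K\) as in Lemma~\ref{lem:adjoint} and find that \(\norm{q_K}_1\) and \([\varphi_K]\) are bounded. In particular, \(j_K\) is bounded. By \eqref{eq:state} and \eqref{eq:g}, \(g(u_K)\) is bounded in \(CX^2\). Consequently,
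\begin{equation}\label{eq:bounds}
 \norm{f_K}_{C^1L^2}+\norm{\K g(u_K)}_2+\norm{\Pi_K\K f_K}_2+\norm{\zeta_K}_{C^2L^2}\le C.
\end{equation}
The last bound follows from \eqref{eq:family} and the energy estimate in \(\E^1\).

We next remove the nonlinearity. Subtracting the equations \eqref{eq:duhamel}, we obtain
\[
 \Phi(t)-\Phi_K(t)=Q_K\left[S(t)\Phi_0-\K_t(g(u_K)+f_K)\right]-\K_t(g(u)-g(u_K)).
\]
The bracket is bounded in \(\E^1\), so its projection is \(O(K^{-2})\) in \(\E^{-1}\). Gr\"onwall's inequality in \(\E^{-1}\) gives \(\norm{u-u_K}_{CL^2}\le CK^{-2}\). We now evaluate the same identity at \(t=T\) in \(\E\). Since \(\Phi_0\), \(\Phi_T\), and \(\K g(u_K)\) are bounded in \(\E^2\), we obtain
\begin{equation}\label{eq:linearized}
 E_K=\norm{Q_K\K f_K}+O(K^{-2})
 =\norm{\Lambda^{-1}Q_K(\D f_K-\K\partial_tf_K)}+O(K^{-2}).
\end{equation}

To estimate the term containing \(\partial_tf_K\), we set \(y_K=-Aq_K\), which is bounded in \(\E\). By \eqref{eq:ibp} and \eqref{eq:bounds}, the differences
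\[
 \K\partial_tf_K-\widetilde W_Ky_K=\K B_K\partial_t\zeta_K,\qquad
 \Pi_K\D f_K-\Pi_K\K\partial_tf_K=A\Pi_K\K f_K
\]
are bounded in \(\E^1\). Hence, so is \(W_Ky_K-\Pi_K\D f_K\). We fix \(0<\varepsilon<1/2\) and choose a smooth even \(\theta\), with values in \([0,1]\), that equals zero on \([0,1-\varepsilon]\) and one on \([1,\infty)\). With \(\Theta=\theta(\Lambda/K)\), we have \(Q_K=Q_K\Theta\). Using \eqref{eq:comm} twice and the coercivity of \(W_K\), we obtain
\begin{equation}\label{eq:edge}
\begin{aligned}
 \norm{Q_K\K\partial_tf_K}
 &\le C\norm{\Theta y_K}+C_\varepsilon K^{-1}
 \le C\norm{\Theta W_Ky_K}+C_\varepsilon K^{-1}\\
 &\le C\sum_{t\in\{0,T\}}\norm{(\Pi_K-\Pi_{(1-\varepsilon)K})f_K(t)}+C_\varepsilon K^{-1}.
\end{aligned}
\end{equation}
Here, \(C\) does not depend on \(\varepsilon\).

It suffices to prove the theorem along sequences for which \(\varphi_K(t)\rightharpoonup a_t\) in \(X^1\) for \(t\in\{0,T\}\). Compactness of the trace gives \(j_K(t)\to\norm{a_t}_{L^2(\Gamma)}\). For the modal cost, we write \(f_K=\chi\varphi_K-\chi Q_K(\chi\varphi_K)\). Lemmas~\ref{lem:calculus} and~\ref{lem:jump} then give \(K^{1/2}Q_{K/2}f_K(t)\leadsto a_t(y)U_*(s)\), where
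\[
 U_*=\begin{cases}
 U_{1/2}&\text{for the physical cost},\\
 U_{1/2}-\mathbf1_{\{|D_s|>1/2\}}(HU_1)&\text{for the modal cost}.
 \end{cases}
\]
Thus, \eqref{eq:edge} implies
\[
 \limsup K\norm{Q_K\K\partial_tf_K}^2\le C\int_{1-\varepsilon<|\xi|<1}|\widehat U_*|^2\dd\xi .
\]
Letting \(\varepsilon\to0\), we see that this limit is zero. We set \(v_{K,t}=K^{3/2}\Lambda^{-1}Q_Kf_K(t)\). These functions have profiles, and
\[
 \norm{v_{K,t}}^2\to C_*\norm{a_t}^2_{L^2(\Gamma)},\qquad
 C_*=\frac1\pi\int_1^\infty\xi^{-2}|\widehat U_*(\xi)|^2\dd\xi .
\]
From \eqref{eq:linearized}, we obtain
\[
 K^3E_K^2=\norm{v_{K,0}}^2+\norm{v_{K,T}}^2-2\ip{\cos(T\Lambda)v_{K,0}}{v_{K,T}}+o(1).
\]
The Cauchy--Schwarz inequality gives \eqref{eq:twosided}, and Lemma~\ref{lem:calculus} gives \eqref{eq:law}, once we check that \(C_*=\kappa/(3\pi)\).

For the physical cost, \(C_*=\pi^{-1}\int_1^\infty\xi^{-4}\dd\xi=1/(3\pi)\). For the modal cost, we use \(U_1(s)=\pi^{-1}\int_s^\infty r^{-1}\sin r\dd r\) for \(s>0\). It gives
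\[
 (HU_1)'=\frac{\delta_0}2-H\,\frac{\sin s}{\pi s},\qquad
 i\xi\,\widehat U_*(\xi)=\frac12-\frac i\pi\artanh\frac1\xi\quad(\xi>1).
\]
Integrating by parts with the primitive \((r^3-1)/3\), we compute
\[
 \int_0^1r^2\artanh^2r\dd r=\frac23\int_0^1\Bigl(r+\frac1{1+r}\Bigr)\artanh r\dd r
 =\frac23\Bigl(\frac12+\frac{\pi^2}{24}\Bigr).
\]
The substitution \(r=1/\xi\) now yields
\[
 C_*=\frac1\pi\Bigl(\frac1{12}+\frac1{3\pi^2}+\frac1{36}\Bigr)=\frac1{3\pi}\Bigl(\frac13+\frac1{\pi^2}\Bigr).\qedhere
\]
\end{proof}

Since the PDE endpoint map is globally Lipschitz, every exact control \(f\) of \eqref{eq:pde} satisfies
\begin{equation}\label{eq:radius}
 \norm{f-f_K}_{L^2((0,T)\times\omega)}\ge cE_K .
\end{equation}
Each lower bound for \(E_K\) is therefore a lower bound for the radius of every valid full-PDE certificate centered at \(f_K\).

\section{Lower bounds for source freezing}\label{sec:lower}

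In this section, \(g\) is bounded. We write \(E_K\asymp K^{-s}\) if \(K^sE_K\) lies between two positive constants for all large \(K\).

By Proposition~\ref{prop:frozen} and the proof of Theorem~\ref{thm:main}, every sequence of source-frozen controls with \(K\to\infty\) has a subsequence with \(q_K\rightharpoonup q\) in \(\E^1\). Since \(B_K\to\chi\) strongly and \(E_K\to0\), we find along this subsequence that
\begin{equation}\label{eq:limit}
 \chi\psi_q\text{ steers \eqref{eq:pde} from }\Phi_0\text{ to }\Phi_T,\qquad
 j_K(t)\to\norm{\psi_q(t)}_{L^2(\Gamma)} .
\end{equation}
It remains to show that the limiting traces are nondegenerate for every such \(q\). We assume neither contraction nor uniqueness.

\subsection{Generic initial states}

\begin{theorem}\label{thm:generic}
We assume that \(g\) is bounded and that \(N\ge2\) or \(T\notin\Z\). For every \(\Phi_T\in\E^2\), there is an open dense set of \(\Phi_0\in\E^2\) for which every choice of source-frozen controls, with either cost, satisfies \(E_K\asymp K^{-3/2}\).
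\end{theorem}

\begin{proof}
On \(\E^1\), we consider the continuous quadratic form
\[
 \mathcal Q(q)=\norm{\psi_q(T)}^2_{L^2(\Gamma)}-\norm{\psi_q(0)}^2_{L^2(\Gamma)}.
\]
We first show that \(\mathcal Q\ne0\). Let \(e\) be a sine mode with frequency \(\lambda\). The wave \(\sin(\lambda t)e\) gives a positive value if \(\sin(\lambda T)\ne0\) and \(e(y)\ne0\) at a point \(y\in\Gamma\). For \(N=1\), we take the first mode. For \(N\ge2\), we use the modes with indices \((j,1,\ldots,1)\). Of two consecutive such modes, at least one does not vanish at \(y\). For some \(r\in\{1,2\}\), there are thus infinitely many nonvanishing pairs with first indices \(j\) and \(j+r\). The numbers
\[
 T\sqrt{(j+r)^2+N-1}-T\sqrt{j^2+N-1}
\]
converge to \(Tr\) and are smaller than \(Tr\), so they cannot all be integers. One of these modes therefore has \(\sin(\lambda T)\ne0\).

For \(q\in\E^1\), let \(u_q\) solve \eqref{eq:pde} backward from \(\Phi_T\) with the control \(\chi\psi_q\), and let \(\Psi(q)\) be its initial state. Then
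\begin{equation}\label{eq:Psi}
 S(T)\Psi(q)=\Phi_T+Wq+\K g(u_q).
\end{equation}
The map \(u\mapsto g(u)\) is \(C^1\) from \(X^2\) to \(X^1\). Indeed, if \(g\ne0\), then \(X^2\subset W^{1,4}\), and \(u\mapsto g'(u)\) is continuous on \(W^{1,4}\). Differentiating the integral equation, we conclude that \(\Psi\) is \(C^1\) on \(\E^1\). By \eqref{eq:g} and \eqref{eq:state}, the last term in \eqref{eq:Psi} maps bounded subsets of \(\E^1\) into bounded subsets of \(\E^2\). It is therefore compact, and so is its derivative. Since \(W\) is an isomorphism of \(\E^1\), the map \(\Psi\) is Fredholm of index zero.

The map \(\Psi\) is also proper. Suppose that \(\Psi(q_n)\) converges in \(\E^1\). Since \(g\) is bounded, \eqref{eq:Psi} bounds \(q_n\) in \(\E\). This bounds \(g(u_{q_n})\) in \(CX^1\), and hence \(q_n\) in \(\E^1\). Compactness of the last term then gives a convergent subsequence. Consequently, \(\mathcal N=\Psi(\{\mathcal Q=0\})\cap\E^2\) is closed in \(\E^2\).

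The set \(\{\mathcal Q=0\}\) is covered by two smooth hypersurfaces: its regular part, and a closed hyperplane containing the kernel of \(\mathcal Q\). Let \(\mathcal M\) be either of them, so that \(\Psi|_{\mathcal M}\) has index \(-1\). Since \(\E^2\) is dense in \(\E^1\), the map \((q,\Phi_0)\mapsto\Psi(q)-\Phi_0\) is a submersion from \(\mathcal M\times\E^2\) to \(\E^1\). Its zero set is a separable \(C^1\) Hilbert manifold. The derivative of the projection of this manifold onto \(\E^2\) has kernel and cokernel isomorphic to those of the derivative of \(\Psi|_{\mathcal M}\). By Smale's theorem \cite{Smale}, a \(C^1\) Fredholm map of negative index between separable Banach manifolds has meager image. Thus, \(\mathcal N\) is nowhere dense.

If \(\Phi_0\notin\mathcal N\), every limit in \eqref{eq:limit} satisfies \(\mathcal Q(q)\ne0\). We conclude by \eqref{eq:twosided}.
\end{proof}

Some restriction is needed in dimension one. If \(g=0\) and \(T\) is an even integer, then \(S(T)=I\), so \(\widetilde W_K\) commutes with the wave group and \(E_K=\norm{Q_Kd}\).

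\subsection{The certified tanh benchmark}

The one-dimensional benchmark of \cite[Section~8]{NTT} has
\begin{equation}\label{eq:benchmark}
\begin{gathered}
 T=2.5,\qquad \omega=(0,0.3)\cup(0.7,1),\qquad \Phi_T=0,\\
 \Phi_0=(\sin\pi x+0.5\sin2\pi x-0.3\sin3\pi x,\ 0).
\end{gathered}
\end{equation}
This time is non-refocusing, and observability follows from Parseval's identity on \((0,2)\).

\begin{theorem}\label{thm:benchmark}
For the data \eqref{eq:benchmark}, let \(g(u)=\beta\tanh u\) with \(0\le\beta\le1\). Every choice of \(P\)-mode source-frozen controls satisfies
\[
 \liminf_{P\to\infty}P^{3/2}E_{\pi P}\ge\Bigl(\frac{2\kappa}{3\pi^4}\Bigr)^{1/2}(7.27-7.21\beta)>0 .
\]
In particular, \(E_{\pi P}\asymp P^{-3/2}\).
\end{theorem}

\begin{proof}
Let \(q\) be a limit as in \eqref{eq:limit}, and let \(u\) be the corresponding displacement. We write \(\psi_q(t,x)=F_0(t+x)-F_0(t-x)\), with \(F_0\) continuous and \(2\)-periodic. Its antiperiodic part is \(F(\xi)=\frac12(F_0(\xi)-F_0(\xi+1))\). Then
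\[
 \psi_q(T,0.3)+\psi_q(T,0.7)=-2s,\qquad s:=F(0.2)+F(-0.2).
\]
Hence, \(\norm{\psi_q(T)}^2_{L^2(\Gamma)}\ge2s^2\). By \eqref{eq:law}, it suffices to prove that \(s\ge7.27-7.21\beta\).

We integrate the equation for \(\partial_tu+\partial_xu\) along \(x+t=\xi\) and take antiperiodic parts. Since \(\chi\) is \(1\)-periodic, we obtain
\begin{equation}\label{eq:char}
 \mathsf LF(\xi):=\int_{\xi-T}^\xi\chi(x)\left[F(\xi)-F(\xi-2x)\right]\mathrm dx=r_0(\xi)-h(\xi)=:r(\xi).
\end{equation}
Here, \(r_0=\pi\cos\pi\xi-0.9\pi\cos3\pi\xi\), and \(h\) is the antiperiodic part of \(\int_0^Tg(u)(t,\xi-t)\dd t\). We use the norm of \(L^2(-\frac12,\frac12)\) for antiperiodic functions. The mean square of the last integral is \(\norm{\K g(u)}^2\). Computing \(\norm{\psi_q}_{L^2L^2}\) mode by mode, we find \(\norm\K^2\le T/2+1/(2\pi)\). Therefore,
\[
 |h|\le2.5\beta,\qquad \norm h^2\le3.523\beta^2 .
\]

The operator \(\mathsf L\) is symmetric, with quadratic form
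\[
 \frac12\int_0^T\!\!\int_\omega|F(t+x)-F(t-x)|^2\dd x\dd t .
\]
If we replace \(T\) by an integer \(n\), it becomes \(n\mathsf M\), where \(\mathsf M\) multiplies \(e^{\pm ij\pi\xi}\), for odd \(j\ge1\), by \(m_j=0.6-\sin(0.6j\pi)/(j\pi)\). We have \(m_j\ge m_1>0.2972\). Monotonicity in \(T\) gives
\begin{equation}\label{eq:sandwich}
 \tfrac13\mathsf M^{-1}\le\mathsf L^{-1}\le\tfrac12\mathsf M^{-1}.
\end{equation}

Evaluating \eqref{eq:char} at \(\xi=\pm0.2\), we obtain
\begin{align*}
 1.7\,F(0.2)&=r(0.2)+\int_{-0.4}^{0.8}F+\frac12\int_{-0.2}^{0.8}F,\\
 1.3\,F(-0.2)&=r(-0.2)+\int_{-0.8}^{0.4}F+\frac12\int_{0.2}^{0.4}F .
\end{align*}
By antiperiodicity, \(s=r(0.2)/1.7+r(-0.2)/1.3+\ip k{\mathsf L^{-1}r}\). The step function \(221k\) takes the values \(-25\), \(105\), \(365\), \(280\), \(25\) on the consecutive intervals determined by \(-0.5,-0.4,-0.2,0.2,0.4,0.5\). Direct evaluation gives \(r_0(\pm0.2)>3.415\) and
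\begin{gather*}
 \norm k^2=\frac{71300}{221^2}<1.46,\qquad
 \ip{r_0}{\mathsf M^{-1}r_0}=\frac{\pi^2}2\Bigl(\frac1{m_1}+\frac{0.81}{m_3}\Bigr)<22.64,\\
 \ip k{\mathsf M^{-1}r_0}=\frac{345\sin\frac\pi5+385\sin\frac{2\pi}5}{221m_1}
 -0.3\,\frac{345\sin\frac{3\pi}5+385\sin\frac{6\pi}5}{221m_3}>8.45 .
\end{gather*}
By \eqref{eq:sandwich}, \(\mathsf L^{-1}-\frac5{12}\mathsf M^{-1}\) lies between \(\pm\frac1{12}\mathsf M^{-1}\). Consequently,
\begin{gather*}
 \ip k{\mathsf L^{-1}r_0}\ge\frac5{12}\,8.45-\frac1{12}\Bigl(\frac{1.46\cdot22.64}{0.2972}\Bigr)^{1/2}>2.64,\\
 |\ip k{\mathsf L^{-1}h}|\le\frac{\norm k\norm h}{2m_1}\le3.816\beta .
\end{gather*}
We conclude that \(s\ge\frac{300}{221}(3.415-2.5\beta)+2.64-3.816\beta\ge7.27-7.21\beta\).
\end{proof}

\section{Algebraic rates for all analytic data}\label{sec:analytic}

We now allow the traces in \eqref{eq:law} to vanish. For \(g=0\) and the physical cost, the Galerkin control is \(\chi\psi_{q_K}\) with \(q_K=W_K^{-1}\Pi_Kd\). This is the scheme of \cite{LN} with the usual cutoff. The continuous HUM control is \(\chi\psi_q\) with \(q=W^{-1}d\).

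\begin{theorem}\label{thm:analytic}
Let \(g=0\), let the cost be physical, and let \(T\) be non-refocusing. We suppose that \(d\ne0\) and that \(\norm d_m\le M^{m+1}m!\) for some \(M\) and all integers \(m\ge0\). Then there is an integer \(n\ge1\) such that
\[
 E_K\asymp K^{-n-1/2},\qquad q\notin\E^{n+1/2}.
\]
In particular, this holds whenever \(d\) is a nonzero finite sum of modes.
\end{theorem}

\begin{proof}
We have \(E_K=\norm{W(q-q_K)}\), and \(q_K\) is the Ritz projection of \(q\) for the coercive operator \(W\). Thus, \(E_K\) is comparable to \(\norm{Q_Kq}\).

We set \(\varphi=\psi_q\). When \(q\in\E^n\), we define
\begin{align*}
 Z_n(t)&=\left(\lfloor n/2\rfloor\,\chi\partial_t^{n-2}\varphi(t),\ \lceil n/2\rceil\,\chi\partial_t^{n-1}\varphi(t)\right),\\
 J_n&=\sum_{t\in\{0,T\}}\int_\Sigma\left(\lfloor n/2\rfloor^2|\nabla\partial_t^{n-2}\varphi(t)|^2
 +\lceil n/2\rceil^2|\partial_t^{n-1}\varphi(t)|^2\right)\mathrm d\sigma ,
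\end{align*}
with \(\sigma\) normalized as in Section~\ref{sec:profiles}. For \(n=1\), the first term in each expression is zero. We claim that if \(J_j=0\) for \(1\le j<n\), then \(q\in\E^n\), the states \(Z_n(0),Z_n(T)\) belong to \(\E\), and
\begin{equation}\label{eq:induction}
 W(-A)^nq=(-A)^nd+Y_n,\qquad Y_n:=Z_n(T)-S(T)Z_n(0).
\end{equation}

For \(y\in\E^1\), identity \eqref{eq:ibp} reads
\begin{equation}\label{eq:AW}
 W(-A)y=-AWy+\D(\chi\psi_y).
\end{equation}
Lemma~\ref{lem:gram} gives \(q\in\E^1\), so the claim holds for \(n=1\). We suppose that it holds for \(n\) and that \(J_1=\cdots=J_n=0\). If \(a\in H^1(\T)\) has zero trace on \(\Sigma\), then \(\nabla(\chi a)=\chi\nabla a\). At \(t\in\{0,T\}\), this applies to \(\partial_t^{n-1}\varphi\) and, for \(n\ge2\), to \(\partial_t^{n-2}\varphi\) and its gradient. Hence, \(Z_n(t)\in\E^1\), and \(\Box\varphi=0\) gives
\[
 -AZ_n(t)=\left(\lceil n/2\rceil\,\chi\partial_t^{n-1}\varphi(t),\ \lfloor n/2\rfloor\,\chi\partial_t^n\varphi(t)\right).
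\]
Lemma~\ref{lem:gram} and \eqref{eq:induction} show that \(q\in\E^{n+1}\). Since \(Z_{n+1}=-AZ_n+(0,\chi\partial_t^n\varphi)\), we complete the induction by taking \(y=(-A)^nq\) in \eqref{eq:AW}.

Suppose that \(J_n=0\) for every \(n\). Conservation of energy gives \(\norm{Z_n(t)}\le n\norm q_{n-1}\) for \(t\in\{0,T\}\). From \eqref{eq:induction}, we obtain
\[
 \frac{\norm q_n}{n!}\le\norm{W^{-1}}\Bigl(M^{n+1}+2\,\frac{\norm q_{n-1}}{(n-1)!}\Bigr).
\]
Thus, \(\norm q_n\le C^{n+1}n!\), and \(\varphi\) is real analytic on \(\R\times\T\). All time derivatives of \(\varphi\) and \(\nabla\varphi\) vanish on \(\{0\}\times\Sigma\), so both functions vanish on \(\R\times\Sigma\). It follows that \((1-\chi)\varphi\) is a free wave. It vanishes in \(\omega\), so it is zero by observability. Hence, \(\varphi\) vanishes on a nonempty open set, and analyticity gives \(\varphi=0\). This contradicts \(d\ne0\).

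Let \(n\) be the first index with \(J_n>0\). For \(n\ge2\), the function \(a=\partial_t^{n-2}\varphi(t)\) has zero trace at \(t\in\{0,T\}\), so \(\Lambda(\chi a)=\sum_jD_j|D|^{-1}(\chi D_ja)\). Let \(\theta\) be as in Lemma~\ref{lem:gram} and vanish on \([0,1/2]\), and set \(\Theta=\theta(\Lambda/K)\). By Lemmas~\ref{lem:calculus} and~\ref{lem:jump}, both components of \(K^{1/2}\Theta Z_n(t)\) have profiles in the coordinates \((\Lambda u,z)\). In these coordinates, the entries of \(S(T)\) are combinations of \(e^{\pm iT\Lambda}\), so the two terms of \(K^{1/2}\Theta Y_n\) are asymptotically orthogonal. Using \(\norm{\Theta\Lambda(\chi a)}^2=\sum_j\norm{\Theta(\chi D_ja)}^2\), we obtain
\[
 K\norm{\Theta Y_n}^2\to\frac{J_n}\pi\int_0^\infty\frac{\theta(\xi)^2}{\xi^2}\dd\xi .
\]
By \eqref{eq:comm} and \eqref{eq:induction}, \(W\Theta(-A)^nq=\Theta Y_n+O(K^{-1})\). Therefore, \(\norm{\Theta q}_n\asymp K^{-1/2}\) whenever \(\theta\ne0\). Taking \(\theta=1\) on \([1,\infty)\), we obtain \(\norm{Q_Kq}\le CK^{-n-1/2}\). Taking \(\theta\) supported in \(\{1<|\xi|<2\}\), we obtain the reverse inequality. The latter excludes \(q\in\E^{n+1/2}\), which would imply \(\norm{Q_Kq}=o(K^{-n-1/2})\).
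\end{proof}

\section{Discussion and conclusion}\label{sec:end}

The leading spillover error is created on \(\{0,T\}\times\Gamma\), where the spatial and temporal cutoffs meet. The Gramian and the nonlinearity affect it only through the traces of the adjoint state. For \(g=0\), both costs have the same limit \(q=W^{-1}d\). If \(T\) is non-refocusing and these traces are not both zero, the ratio of the modal-cost error to the physical-cost error therefore tends to \((\frac13+\frac1{\pi^2})^{1/2}\approx0.659\). In the linear problem, the known remedy for slow convergence is to change the cost by smooth cutoffs \cite{DL,EZ,LN}.

Rescaling the errors reported in \cite[Section~8.3]{NTT}, we obtain the following values.
\begin{center}
\begin{tabular}{lccccc}
\toprule
\(P\)&8&12&16&24&32\\
\midrule
\(P^{3/2}\times\)reported error&0.40&0.32&0.44&0.51&0.37\\
\bottomrule
\end{tabular}
\end{center}
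They are consistent with the exponent \(3/2\). For comparison, the modal-cost lower bound in Theorem~\ref{thm:benchmark} exceeds \(0.39\) at \(\beta=0\). At \(\beta=1\), it is only about \(0.003\), because the proof bounds the nonlinear source by its maximum.

The reported values concern Newton--HUM controls at \(\beta=1\), evaluated with \(128\) modes. For that method, Theorem~\ref{thm:main} is conditional on the hypotheses of Proposition~\ref{prop:newton}. We have not verified those hypotheses or the nonvanishing of the traces for those runs. Our results also do not cover the neural controls of \cite{NTT} or the tensor-product truncation in its two-dimensional benchmark. We have proved Theorem~\ref{thm:analytic} only for the linear equation and the physical cost.

\end{document}
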